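# A Short Proof of Dominance and Admissibility for Bayes Estimators in Poisson Decomposable Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hara and Takemura found Bayes estimators of the means of a Poisson decomposable graphical model that dominate the maximum likelihood estimator (MLE) under normalized squared error loss. We give a short proof of their theorem under fewer hypotheses. When a clique with $d$ new parameters is attached to the graph, the risk of the MLE rises by at least $d$ and that of the Bayes estimator by less than $d$. This leaves the model with one separator, which is settled by completing a square. We also prove their admissibility theorem without sequences of priors. An example shows that a monotonicity hypothesis, absent from one of their statements, cannot be omitted.

*Keywords and phrases*: admissibility, Bayes estimator, contingency table, decomposable model, dominance, perfect sequence, Poisson means.

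## 1 Introduction

This article concerns a contingency table with independent counts $x(i)\sim\mathrm{Po}(\lambda(i))$, $\lambda(i)>0$. The cells $i$ range over $\mathcal I=\prod_{\delta\in\Delta}\mathcal I_\delta$, and each variable $\delta\in\Delta$ has at least two levels. For $V\subset\Delta$, let $\mathcal I_V$ be the set of marginal cells $i_V$, let $I_V=|\mathcal I_V|$, and let $x(i_V)$ and $\lambda(i_V)$ be the marginal counts and means. For $V=\emptyset$ these are the grand totals, and $I_\emptyset=1$.

Let $\mathcal G$ be a chordal graph on $\Delta$ that is not complete. Let $C_1,\dots,C_K$ be a perfect sequence of its cliques, with separators $S_2,\dots,S_K$. The decomposable model is

$$\lambda(i)=\frac{\prod_{k=1}^K\lambda(i_{C_k})}{\prod_{k=2}^K\lambda(i_{S_k})},\tag{1}$$

and estimators of $\boldsymbol\lambda=\{\lambda(i)\}$ are compared under the loss

$$\mathrm L(\boldsymbol\lambda,\hat{\boldsymbol\lambda})=\sum_{i\in\mathcal I}\frac{(\hat\lambda(i)-\lambda(i))^2}{\lambda(i)}.\tag{2}$$

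For the saturated model, Clevenson and Zidek [1] and Ghosh and Parsian [2] obtained Bayes estimators dominating the MLE, and Johnstone [9] reduced their admissibility to a one-dimensional problem. Stoltenberg and Hjort [11] adapted these results to a modified loss, and Hamura [3] treated counts observed together with aggregated data. Hara and Takemura began the study of (1) in [4] and [5]. In [6] they constructed two families of Bayes estimators, proved dominance for both (Theorems 5.1 and 5.2), and extended Johnstone's reduction (Theorem 6.1). We know of no other proof of these results.

The dominance proof in [6] forms an unbiased estimate of the risk difference on the whole table and differentiates it with respect to numbers of levels. It requires a Hudson-type identity for clique marginals, a structural proposition on chordal graphs, an inequality along chains of cliques and a convexity lemma.

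Our aim is to do without these tools. We keep the plan of [6], which treats one separator first and then the other cliques. We also keep its expression for the risk difference in the one-separator model. The main new step is Lemma 5.1, which compares each of the two risks separately with a count of parameters. The conditional multinomial calculation behind it is familiar from the saturated model; see [1] and [11, (4.6)].

One point of formulation needs care. Theorem 5.2 of [6] includes the hypotheses of the corresponding one-separator theorem. Theorem 5.1 of [6], as printed, does not, although its proof invokes that theorem. We read it as including them, because Section 7 shows that it is otherwise false.

Sections 2 and 3 set up the estimators. Section 4 treats one separator, and Section 5 proves the general theorem. Section 6 deals with admissibility, and Section 7 contains the example.

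## 2 Preliminary facts on the decomposable model

### 2.1 The perfect sequence

The terminology is that of Lauritzen [10] and of [6]. Put $H_k=C_1\cup\dots\cup C_k$. For $k\ge2$, the separator $S_k=H_{k-1}\cap C_k$ lies in an earlier clique. Put

$$S=S_1=H_0=S_2,\qquad R_k=C_k\setminus S_k,\qquad a_k=I_{R_k}-1\ge1 .$$

In terms of the conditional probabilities $\theta(i_{C_k})=\lambda(i_{C_k})/\lambda(i_{S_k})$, the model says that

$$\lambda(i_{H_k})=\lambda(i_{H_{k-1}})\,\theta(i_{C_k}),\qquad k=1,\dots,K.$$

Let $\kappa\ge2$ be the number of indices $k\ge1$ with $S_k=S$; this is $\nu(S_1)+1$ in [6]. Each $R_k$ is disjoint from all earlier cliques, so moving these $\kappa$ cliques to the front changes no pair $(C_k,S_k)$. We therefore assume $S_1=\dots=S_\kappa=S$.

### 2.2 Two identities and the MLE

Let $\boldsymbol x_k$ be the marginal table on $H_k$. Given $\boldsymbol x_{k-1}$, its counts are split independently over $\mathcal I_{R_k}$, with probabilities that depend only on $i_{S_k}$. For fixed $i_{S_k}$, the counts $x(i_{C_k})$ are thus conditionally multinomial with $n=x(i_{S_k})$ trials. Their second moments are $n(n-1)\theta(i_{C_k})^2+n\theta(i_{C_k})$. Hence, for any function $u$ of $\boldsymbol x_{k-1}$,

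$$\sum_{i_{R_k}}u\,x(i_{C_k})=nu,\qquad \mathrm E\Bigg[\sum_{i_{R_k}}\frac{\{u\,x(i_{C_k})\}^2}{\lambda(i_{H_k})}\,\Bigg|\,\boldsymbol x_{k-1}\Bigg]=\frac{n(n+a_k)u^2}{\lambda(i_{H_{k-1}})}.\tag{3}$$

If $n\sim\mathrm{Po}(\lambda)$, $f(0)=0$ and $\mathrm E|f(n)|<\infty$, a shift of the summation index gives Hudson's identity [7],

$$\mathrm E\,\frac{f(n)}{\lambda}=\mathrm E\,\frac{f(n+1)}{n+1}.\tag{4}$$

With $0/0=0$, the MLE is the last term $\hat{\boldsymbol\lambda}^{ML}=\hat{\boldsymbol\lambda}^{ML}_K$ of the recursion

$$\hat\lambda^{ML}_0(i_S)=x(i_S),\qquad \hat\lambda^{ML}_k(i_{H_k})=\hat\lambda^{ML}_{k-1}(i_{H_{k-1}})\,\frac{x(i_{C_k})}{x(i_{S_k})}.\tag{5}$$

As is well known, and follows from (5) by induction, $\hat{\boldsymbol\lambda}^{ML}_k$ has the observed margins on $C_1,\dots,C_k$. In particular,

$$\sum_{j\in\mathcal I_{H_{k-1}}:\ j_{S_k}=i_{S_k}}\hat\lambda^{ML}_{k-1}(j)=x(i_{S_k}).\tag{6}$$

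## 3 The Bayes estimators

We handle both families of [6] at once. Fix $T\subset S$ and put $q=I_{S\setminus T}$. The prior $\pi$ of [6] is the case $T=\emptyset$, and its prior $\pi_{S_1}$ is the case $T=S$.

Give each $\lambda(i_T)$ the possibly improper density

$$m(\lambda)=\int_0^\infty t^\mu\lambda^{\mu-1}e^{-t\lambda}\eta(t)\,\mathrm dt,\qquad \mu>0,\quad\eta\ge0.\tag{7}$$

Give uniform distributions to the probability vectors $\{\lambda(i_S)/\lambda(i_T)\}_{i_{S\setminus T}}$ and $\{\theta(i_{C_k})\}_{i_{R_k}}$. All these components are independent. Put

$$M(N)=\int_0^\infty e^{-\lambda}\lambda^Nm(\lambda)\,\mathrm d\lambda=\Gamma(N+\mu)\int_0^\infty\frac{t^\mu\eta(t)}{(1+t)^{N+\mu}}\,\mathrm dt.\tag{8}$$

These integrals are assumed positive and finite, so that the posterior exists. For $N\ge1$ define

$$\Psi(N)=\frac{M(N)}{M(N-1)},\qquad\psi(N)=\frac{\Psi(N)}{N+q-1},$$

and set $\Psi(0)=\psi(0)=0$. By (8), $\Psi(N)\le N+\mu$, so the estimators below have finite risks.

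The Bayes estimator under (2) is $1/\mathrm E[1/\lambda(i)\mid\boldsymbol x]$. The posterior components are independent, and the probability vectors have Dirichlet posteriors. The estimator is therefore $\hat{\boldsymbol\lambda}^B=\hat{\boldsymbol\lambda}^B_K$, where

$$\hat\lambda^B_0(i_S)=\psi(x(i_T))\,x(i_S),\qquad \hat\lambda^B_k(i_{H_k})=\hat\lambda^B_{k-1}(i_{H_{k-1}})\,\frac{x(i_{C_k})}{x(i_{S_k})+a_k}.\tag{9}$$

This agrees with [6, (13), (14)].

To state the hypotheses, define for $n\ge1$

$$A=\sum_{k=1}^\kappa a_k,\qquad r(n)=\prod_{k=1}^\kappa\Big(1+\frac{a_k}n\Big),\qquad h(n,N)=n\Big(1-\frac{\psi(N)}{r(n)}\Big),$$

and put $h(0,N)=0$. The first hypothesis is

$$h(n,N)\le h(n+1,N+1)\quad\text{for all possible values }(n,N)\text{ of }(x(i_S),x(i_T)).\tag{10}$$

The second is that $\eta$ is differentiable and

$$t\eta'(t)\le(qA-q-1)\,\eta(t),\qquad t>0.\tag{11}$$

For $T=\emptyset$ these are conditions (17), (ii) and (iii) of [6, Theorem 4.1]. For $T=S$ they are conditions (26), (ii) and (iii) of [6, Theorem 4.2]. We use (11) only through the following bound, which is obtained in [6] by partial integration.

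**Lemma 3.1.** *Condition (11) implies*

$$(N+q)\{1-\psi(N+1)\}\le qA,\qquad N\ge0.\tag{12}$$

*Proof.* Put $c=qA-q-1$ and $\tau=N-c-1$. The claim is that $\Psi(N+1)\ge\tau$, so we may assume $\tau>0$. By (11), $t^{-c}\eta(t)$ is nonincreasing. Substituting $t=s/\lambda$ in (7) shows that

$$w(\lambda)=\lambda^{c+2}m(\lambda)=\int_0^\infty s^{\mu+c}e^{-s}\,(s/\lambda)^{-c}\eta(s/\lambda)\,\mathrm ds$$

is nondecreasing. If $U$ is gamma distributed with shape $\tau$ and scale one, then $\mathrm{Cov}(U,w(U))\ge0$. Hence $\Psi(N+1)=\mathrm E[Uw(U)]/\mathrm E[w(U)]\ge\mathrm EU=\tau$. □

## 4 Dominance in the model with one minimal vertex separator

**Theorem 4.1.** *Suppose that $K=\kappa$ and that (10) and (12) hold. Then $\hat{\boldsymbol\lambda}^B$ has smaller risk than $\hat{\boldsymbol\lambda}^{ML}$ at every $\boldsymbol\lambda$, unless the two estimators are identical.*

The proof rests on one elementary inequality.

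**Lemma 4.1.** *If $y_1,\dots,y_q\ge1$, $0<\epsilon\le1$ and $\epsilon\sum_sy_s\le qA$, then*

$$\sum_{s=1}^q\frac{y_s}{r(y_s)}\big\{(r(y_s)-1)^2-\epsilon^2\big\}>0.$$

*Proof.* For $r>0$,

$$\frac{(r-1)^2-\epsilon^2}{r}=\frac{2\epsilon}{1+\epsilon}(r-1-\epsilon)+\frac{(1-\epsilon)(r-1-\epsilon)^2}{(1+\epsilon)r}.$$

Drop the last term and use $y(r(y)-1)>A$. The sum then exceeds $\frac{2\epsilon}{1+\epsilon}\sum_s(A-\epsilon y_s)\ge0$. □

*Proof of Theorem 4.1.* The loss is a sum over $i_T$, so fix $i_T$. Let $s$ run over the $q$ cells of $\mathcal I_S$ that extend it. Denote their counts and means by $n_s$ and $\lambda_s$, and put $N=\sum_sn_s$.

On the slice $i_S=s$ both estimators have the form $z_s\prod_k\{x(i_{C_k})/n_s\}$. For the MLE $z_s=n_s$, and for the Bayes estimator $z_s=n_s\psi(N)/r(n_s)$. Applying (3) for $k=\kappa,\dots,1$, we find that the slice contributes

$$\mathrm E\big[r(n_s)z_s^2/\lambda_s-2z_s+\lambda_s\big]$$

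to the risk. Here the terms containing $z_s$ are zero when $n_s=0$.

Put $y_s=n_s+1$, $r_s=r(y_s)$ and $\epsilon=1-\psi(N+1)\le1$. Apply (4) to each $n_s$. The contribution of these slices to the risk of the MLE minus that of the Bayes estimator is $\mathrm ED$, where

$$D=\sum_s\Big\{y_s\Big(r_s-\frac{\psi(N+1)^2}{r_s}\Big)-2h(n_s,N)\Big\}.\tag{13}$$

Adding and subtracting $2h(y_s,N+1)$ gives

$$D=\sum_s\frac{y_s}{r_s}\big\{(r_s-1)^2-\epsilon^2\big\}+2\sum_s\big\{h(y_s,N+1)-h(n_s,N)\big\}.\tag{14}$$

The second sum is nonnegative by (10).

If $\epsilon>0$, the first sum is positive by (12) and Lemma 4.1, since $\sum_sy_s=N+q$.

Suppose $\epsilon\le0$. Iterating (10) from $h(0,\cdot)=0$ gives $h(y_s,N+1)\ge0$, that is, $|\epsilon|\le r_s-1$. So the first sum is nonnegative, and it vanishes only if $\psi(N+1)=r_s$ for all $s$.

Thus $\mathrm ED>0$ unless $\psi(N)=r(n)$ for all possible pairs with $n\ge1$, in which case the estimators are identical. □

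**Remark 4.1.** The two estimators are in fact never identical. That would force $q=1$ and $\Psi(n)=nr(n)$. Then $M(n)=n!\,P(n)$, where $P(z)=M(0)\prod_{k\le\kappa}\binom{z+a_k}{a_k}$. Write $P(z)=\sum_jc_j(z+1)\cdots(z+j)$. The functions $e^{-\lambda}m(\lambda)$ and $e^{-\lambda}\sum_jc_j\lambda^j$ then have the same finite moment generating function near zero, so they agree almost everywhere. Hence

$$\int_0^\infty e^{-\lambda}\lambda^zm(\lambda)\,\mathrm d\lambda=\Gamma(z+1)P(z),\qquad z>-1.$$

Since $P$ has a multiple zero at $-1$, the right side tends to zero as $z\downarrow-1$. Fatou's lemma gives $m=0$ almost everywhere, a contradiction.

## 5 Dominance in general decomposable models

We now come to the main theorem.

**Theorem 5.1.** *In any model (1), suppose that (10) holds together with (11), or more generally with (12). Then $\hat{\boldsymbol\lambda}^B$ has smaller risk than $\hat{\boldsymbol\lambda}^{ML}$ at every $\boldsymbol\lambda$.*

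Let $\rho_k^{ML}$ and $\rho_k^B$ be the risks of $\hat{\boldsymbol\lambda}_k^{ML}$ and $\hat{\boldsymbol\lambda}_k^B$ under the loss (2) for the marginal table on $H_k$. The $k$th step adds $a_kI_{S_k}$ free parameters, and this number separates the two increments of risk.

**Lemma 5.1.** *For $k=1,\dots,K$, whether or not (10) and (12) hold,*

$$\rho_k^B-\rho_{k-1}^B\;<\;a_kI_{S_k}\;\le\;\rho_k^{ML}-\rho_{k-1}^{ML}.$$

*Proof.* Fix $i_{S_k}$ and write $a=a_k$, $n=x(i_{S_k})$ and $\Lambda=\lambda(i_{S_k})$, so that $n\sim\mathrm{Po}(\Lambda)$. Let $j$ run over the cells of $\mathcal I_{H_{k-1}}$ that extend $i_{S_k}$. Let $\lambda_j$ be the mean of cell $j$, and let $d_j$ be its estimate at stage $k-1$. Then $\sum_j\lambda_j=\Lambda$.

For the Bayes estimator, take $u=d_j/(n+a)$ in (3). Given $\boldsymbol x_{k-1}$, the expected loss on the cells into which $j$ splits is

$$\frac n{n+a}\cdot\frac{(d_j-\lambda_j)^2}{\lambda_j}+\frac{a\lambda_j}{n+a}\;\le\;\frac{(d_j-\lambda_j)^2}{\lambda_j}+\frac{a\lambda_j}{n+1}.$$

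Summed over $j$, the increase in risk is at most $a\,\mathrm E[\Lambda/(n+1)]=a(1-e^{-\Lambda})<a$.

For the MLE, $\sum_jd_j=n$ by (6). If $n=0$, every $d_j$ vanishes and the loss does not change. If $n>0$, take $u=d_j/n$ in (3). The expected loss on the cells into which $j$ splits is

$$\frac{(d_j-\lambda_j)^2}{\lambda_j}+\frac an\cdot\frac{d_j^2}{\lambda_j}.$$

By the Cauchy–Schwarz inequality, $\sum_jd_j^2/\lambda_j\ge n^2/\Lambda$. So the increase in risk is at least $a\,\mathrm E[n/\Lambda]=a$.

Summing over the $I_{S_k}$ values of $i_{S_k}$ gives both inequalities. □

*Proof of Theorem 5.1.* The marginal table on $H_\kappa$ follows a model with one separator, so $\rho^{ML}_\kappa>\rho^B_\kappa$ by Section 4. By Lemma 5.1, $\rho_k^{ML}-\rho_k^B$ increases with $k$. Hence $\rho_K^{ML}>\rho_K^B$. □

**Remark 5.1.** The case $T=\emptyset$ gives Theorems 4.1 and 5.1 of [6], the latter read as in Section 1. The case $T=S$ gives its Theorems 4.2 and 5.2. The additional conditions (30), (31) and (34) imposed there for general graphs are not needed, nor are its bounds (16) and (25).

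This finishes the proof of dominance. We next apply it to the explicit priors of [6],

$$\eta(t)=t^{\alpha-1}(1+t)^{-\alpha-\beta},\qquad\beta>0,\quad\alpha+\mu>0.$$

The following statement contains the dominance assertions of Corollaries 4.1, 4.2, 5.1 and 5.2 there.

**Corollary 5.1.** *Let $\alpha\le q(A-1)$. If (10) holds, or if $\psi\le1$, then $\hat{\boldsymbol\lambda}^B$ dominates the MLE.*

*Proof.* For $N\ge1$ put $\phi(N)=N+q-1-\Psi(N)$. Evaluating the beta integral in (8) gives

$$\phi(N)=q+\alpha-\frac{(\alpha+\mu)(\alpha+\beta)}{N-1+\alpha+\beta+\mu}.$$

This runs monotonically from $\phi(1)<q$ to $q+\alpha\le qA$, so (12) holds. It remains to treat the hypothesis $\psi\le1$, that is, $\phi\ge0$. By telescoping,

$$h(n,N)=\sum_{k=1}^\kappa a_k\prod_{j=1}^k\frac n{n+a_j}+\frac{n}{r(n)(N+q-1)}\,\phi(N),\tag{15}$$

with both terms zero at $n=0$. Neither the sum nor the coefficient of $\phi$ decreases when $(n,N)$ becomes $(n+1,N+1)$. If $\alpha+\beta\ge0$, then $\phi$ is nondecreasing, and (10) follows.

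If $\alpha+\beta<0$, we check directly that $D>0$, which suffices by Lemma 5.1. For $N\le q$, (13) gives $D>qA-2N\ge0$. For $N>q$, put $d=\phi(N)-\phi(N+1)$. Since $\phi\ge0$ forces $|\alpha+\beta|<-\alpha\le q$, the formula for $\phi$ gives $0<d<q/N<1$. By (14) and (15),

$$D\ge\sum_s\frac{y_s}{r_s}\big\{(r_s-1)^2-\tilde\epsilon^{\,2}\big\},\qquad \tilde\epsilon=\frac{\{\phi(N+1)^2+2d(N+q)\}^{1/2}}{N+q}.$$

Since $0\le\phi(N+1)\le q-d$, the quantity under the root is at most $q^2+d^2+2dN\le(q+1)^2$. Hence $0<\tilde\epsilon\le1$ and $(N+q)\tilde\epsilon\le qA$, so Lemma 4.1 applies. □

## 6 Admissibility of the Bayes estimators

Let $T=\emptyset$, and write $N$ and $\lambda$ for the total count and its mean. The next result is Theorem 6.1 of [6]. The argument there uses sequences of priors, as does the treatment of the saturated model in [9] and [11]. We instead turn any improvement for the table into an improvement for the total.

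**Theorem 6.1.** *If $\Psi(N)$ is admissible for $\lambda$ under the loss $(\hat\lambda-\lambda)^2/\lambda$ when $N\sim\mathrm{Po}(\lambda)$, then $\hat{\boldsymbol\lambda}^B$ is admissible under (2).*

*Proof.* Put $p(i)=\lambda(i)/\lambda$. Let $\bar{\mathrm E}$ denote expectation when $\lambda$ is fixed and $p$ is drawn from its prior, which is proper. Under $\bar{\mathrm E}$ we have $N\sim\mathrm{Po}(\lambda)$, and the law of $(p,\boldsymbol x)$ given $N$ does not depend on $\lambda$. By the construction in Section 3,

$$\hat\lambda^B(i)=\Psi(N)b(i),\qquad b(i)=1/\bar{\mathrm E}[1/p(i)\mid\boldsymbol x]\in[0,1].$$

In particular, $\bar{\mathrm E}[\hat\lambda^B(i)^2/p(i)]\le\mathrm E\,\Psi(N)^2<\infty$.

Suppose that the risk of $\hat{\boldsymbol\lambda}^B+\boldsymbol g$ nowhere exceeds that of $\hat{\boldsymbol\lambda}^B$. Then $\bar{\mathrm E}[g(i)^2/p(i)]<\infty$, so $g(i)=0$ whenever $b(i)=0$. Consequently

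$$\bar{\mathrm E}[g(i)\hat\lambda^B(i)/p(i)\mid\boldsymbol x]=g(i)\Psi(N)$$

for every $\boldsymbol x$. Define $\gamma(N)=\bar{\mathrm E}[\sum_ig(i)\mid N]$, which does not depend on $\lambda$. Averaging the risk difference over $p$ and multiplying by $\lambda$, we obtain

$$\bar{\mathrm E}\sum_i\frac{g(i)^2}{p(i)}+2\,\mathrm E\big[\gamma(N)(\Psi(N)-\lambda)\big]\le0.\tag{16}$$

By the inequalities of Cauchy–Schwarz and Jensen, the first term is at least $\bar{\mathrm E}(\sum_ig(i))^2\ge\mathrm E\,\gamma(N)^2$. Therefore

$$\mathrm E(\Psi+\gamma-\lambda)^2\le\mathrm E(\Psi-\lambda)^2\quad\text{for all }\lambda>0.$$

If $\gamma\not\equiv0$, strict convexity shows that $\Psi+\gamma/2$, and hence its positive part, dominates $\Psi$. So $\gamma\equiv0$, and then (16) forces $\boldsymbol g\equiv\boldsymbol0$. □

Johnstone's one-dimensional criteria [8] can now be applied as in [6, Section 6].

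## 7 An example on the monotonicity condition

This section justifies our reading of [6, Theorem 5.1]; nothing above depends on it. The conditions printed in that theorem hold whenever $\psi$ is nondecreasing and $0\le\psi\le1$. Its proof infers (10) from them, but this inference fails. Dominance can fail as well, even if $\eta$ satisfies all of conditions (i)–(iii) of [6, Theorem 4.1]. These consist of (11) and the requirement that $\eta(t)=O(t^{-1-\varepsilon})$ at infinity for some $\varepsilon>0$.

**Proposition 7.1.** *In the $2\times2$ independence model, take $\mu=2$ and*

$$\eta(t)=(1+t)^{-2}+\tfrac14(1+t)^{-2-\ell},\qquad\ell>0.$$

*Then (11) holds, $\eta(t)=O(t^{-2})$, $\psi$ is nondecreasing and $0\le\psi\le1$. For large $\ell$, however, $\hat{\boldsymbol\lambda}^B$ has larger risk than the MLE at some $\boldsymbol\lambda$.*

*Proof.* Here $q=1$, $A=2$ and $r(n)=(1+1/n)^2$. Condition (11) says that $\eta'\le0$, which is clear. By (8),

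$$M(N)=\frac{2\,N!\,G(N)}{(N+2)(N+3)},\qquad\psi(N)=\frac{N+1}{N+3}\cdot\frac{G(N)}{G(N-1)},$$

where $G=1+e^v/4$ and $v(x)=\sum_{j=1}^3\log\frac{x+j}{x+\ell+j}\le0$. For $x\ge0$,

$$(\log G)''\ge\frac{e^v}{4+e^v}\,v''\ge-\frac15\sum_{j=1}^3\frac1{(x+j)^2}\ge-\frac1{(x+2)^2}-\frac1{(x+3)^2}.$$

Thus $M(N)/N!$ is log-convex, so $\psi$ is nondecreasing. Its limit is one, so $\psi\le1$.

Now put $N=\ell z$ and $\phi(N)=N(1-\psi(N))$. This is a rational function of $(z,1/\ell)$ that is regular at $1/\ell=0$ for $z>0$. Its value there is $2-f(z)$, where

$$f(z)=z\frac{\mathrm d}{\mathrm dz}\log\Big\{1+\frac{z^3}{4(1+z)^3}\Big\}=\frac34z^3+O(z^4)\qquad(z\downarrow0).$$

It follows that $N\{\phi(N+1)-\phi(N)\}\to-zf'(z)$ as $\ell\to\infty$. We have $h(N,N)=N(1-1/r(N))+\phi(N)/r(N)$, and the increments of $N(1-1/r(N))$ and $1/r(N)$ are $O(N^{-2})$. Hence (14) gives

$$ND\longrightarrow4-(2-f(z))^2-2zf'(z)=-\tfrac32z^3+O(z^4),$$

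uniformly for $z$ in compact subsets of $(0,\infty)$.

Choose $z_0>0$ so small that this limit is negative on $[z_0/2,2z_0]$, and let the total mean be $\ell z_0$. For some $c>0$ and all large $\ell$, we have $D\le-c/\ell$ whenever $N/\ell$ lies in that interval. By (13), $D\le4(N+1)$ for all $N$, so the Poisson tails add at most an exponentially small amount to $\mathrm ED$. Thus $\mathrm ED<0$ for large $\ell$. □
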